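# Approximation Without Forgetting: What Noisy Recurrent Networks Can Track for All Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent model often runs far longer than any horizon on which it can be tested. Ideally, its error would stay small at all times, despite noise in its state. For systems driven by real-valued inputs, the universal approximation theorems that hold at all times assume *fading memory*, which excludes hysteresis and multistability. This paper determines what replaces that assumption, and when it is necessary.

We prove that noise-robust recurrent neural networks (RNNs) approximate an input–output map uniformly in time if and only if the map is uniformly continuous and, on each finite set of input values, a uniform limit of finite automata. This class includes the peak-hold operator and Preisach hysteresis. For bounded, accessible analytic state-space systems, we prove two further results. Every such system, with no stability assumption, can be approximated at all times up to its own sensitivity to arbitrarily small input changes. The sensitivity term can be removed if and only if the system has fading memory. Finally, our construction turns an $N$-state automaton into an RNN of recurrent rank $N$, which is optimal up to a factor of about two.

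## 1 Introduction

RNNs approximate continuous dynamical systems over any fixed horizon (Funahashi and Nakamura, 1993). The guarantee degrades with the horizon, because one-step errors accumulate. One way around this is to assume that the target forgets its remote past. Boyd and Chua (1985) showed that this *fading memory* permits approximation uniformly in time, and Grigoryeva and Ortega (2018) proved the corresponding theorem for RNNs. Recent universality theorems for driven systems keep the assumption (Pinna et al., 2026; arXiv:2612.30242).

Many systems, however, do not forget. Boyd and Chua already exhibited one that their theorem does not reach: the peak-hold operator, which returns the largest input seen so far. Infinite-horizon results that allow persistent memory concern systems without inputs (Ságodi and Park, 2026), or inputs made of well-separated symbols (Casey, 1996; Maass et al., 2007). Real-valued inputs raise a difficulty absent from both settings. If one input flips a stored bit and another does not, some input between them leaves the bit undecided. The question is therefore which maps an RNN can approximate at *every* time, on *every* input, in the presence of noise.

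This paper answers the question for arbitrary input–output maps, then specializes the answer to smooth state-space systems. Related work is discussed in Appendix A. Our main contributions are as follows.

**Two conditions characterize uniform approximation.** A map can be approximated if and only if it is uniformly continuous and a limit of finite automata (Theorem 3.3). The class is the same for every continuous non-polynomial activation, and no other continuous architecture with a bounded, finite-dimensional state enlarges it.

**Accessibility replaces stability.** Every bounded, accessible analytic system is approximable at all times up to its own input sensitivity (Theorem 3.6). The system may be multistable, and the inputs may drive it across basin boundaries.

**For these systems, uniform error requires fading memory.** Uniform approximability, uniform continuity and fading memory are equivalent (Theorem 3.7). This gives a converse to the fading-memory approximation theorems.

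**Real-valued inputs cost dimension.** On a finite alphabet, one state variable simulates any automaton. With one real input, the dimension required can be linear in the number of states (Theorem 3.8).

## 2 Approximation over an infinite horizon

We first describe the targets and the models (Section 2.1), then define approximation (Section 2.2).

### 2.1 Filters and noisy recurrent models

Inputs lie in a nonempty compact set $U\subset\mathbb R^m$. Vectors carry the maximum norm $|\cdot|$. We write $U^*$ for the finite words over $U$, $U^+$ for the nonempty ones, and $\ell(w)$ for the length of $w$. For words of equal length, $\|w-w'\|=\max_j|u_j-u'_j|$.

A *filter* is a bounded map $F:U^+\to\mathbb R$, giving the output after each input history. Its local and global *sensitivities* are

$$
\omega_\gamma(w)=\sup_{\|w'-w\|\le\gamma}|F(w')-F(w)|,\qquad \omega(\gamma)=\sup_w\omega_\gamma(w).
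$$

**Definition 2.1 (Properties of a filter).** A filter $F$

- is *uniformly continuous* if $\omega(\gamma)\to0$ as $\gamma\to0$;
- has *fading memory* if, for every $\varepsilon>0$, there is $k$ such that $|F(vw)-F(v'w)|\le\varepsilon$ whenever $\ell(v)=\ell(v')$ and $\ell(w)\ge k$.

For time-invariant filters, the conjunction of these two properties is the assumption of Boyd and Chua.

**Definition 2.2 (Noisy recurrent model).** A *model* consists of continuous maps $\Phi:\mathbb R^n\times U\to\mathbb R^n$ and $\psi:\mathbb R^n\to\mathbb R$, and an initial state $h_0$. A *$\delta$-run* on $u_1\cdots u_t$ is a sequence satisfying

$$
|h_j-\Phi(h_{j-1},u_j)|\le\delta,\qquad 1\le j\le t.
$$

Its output is $\psi(h_t)$. An *RNN* is a model with

$$
\Phi(h,u)=\sigma(Wh+Vu+b),\qquad \psi(h)=c^{\mathsf T}h,\qquad h_0=0.
$$

Throughout, $\sigma$ is any fixed continuous non-polynomial activation, such as tanh or ReLU.

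An *automaton* has a finite state set $Q$, an initial state $q_0$, an arbitrary transition map $\tau:Q\times U\to Q$, and an output map $o:Q\to\mathbb R$. Its output on $w$ is $o(\tau(q_0,w))$. A filter is a *finite-state limit* if, for every finite $A\subseteq U$ and every $\varepsilon>0$, some automaton is within $\varepsilon$ of it on all of $A^+$.

**Canonical examples.** The *peak-hold* filter on $U=[0,1]$ is $F(u_1\cdots u_t)=\max_j u_j$. The *bistable neuron* on $U=[-2,2]$ outputs $x_t=\tanh(2x_{t-1}+u_t)$, with $x_0=0$. Neither has fading memory. We will see that the first can be approximated uniformly, and the second only up to its sensitivity.

### 2.2 Definition of tracking

Let $I_\gamma(w)$ be the smallest closed interval containing $\{F(w'):\|w'-w\|\le\gamma\}$. In particular, $I_0(w)=\{F(w)\}$.

**Definition 2.3 (Tracking).** A model *$(\varepsilon,\gamma)$-tracks* $F$ if there is $\delta>0$ such that:

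- (a) *Accuracy:* for every $w\in U^+$, the output of every $\delta$-run on $w$ is within $\varepsilon$ of $I_\gamma(w)$.
- (b) *Bounded state:* the states of all $\delta$-runs lie in one bounded set.

An automaton $(\varepsilon,\gamma)$-tracks $F$ if its output on every $w\in U^+$ is within $\varepsilon$ of $I_\gamma(w)$.

Condition (b) is automatic for bounded activations. Condition (a) implies that every output $y$ satisfies

$$
|y-F(w)|\le\varepsilon+\omega_\gamma(w). \tag{1}
$$

**Definition 2.4 (Approximability).** A filter is *uniformly approximable* by a class of models or automata if, for every $\varepsilon>0$, some member $(\varepsilon,0)$-tracks it. It is *approximable up to sensitivity* if, for every $\varepsilon>0$, some member $(\varepsilon,\varepsilon)$-tracks it.

The network and its noise level may depend on $F$ and $\varepsilon$. They may not depend on the input or its length.

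## 3 What recurrent networks approximate for all time

We first characterize the approximable filters (Section 3.1). We then treat analytic systems (Sections 3.2 and 3.3) and the cost in dimension (Section 3.4). All proofs are given in Appendix B.

### 3.1 Conditions for approximation

Noise can round the state to a finite set. It can also imitate a small change of input. These observations give two necessary conditions.

**Lemma 3.1 (From models to automata).** *If a model $(\varepsilon,\gamma)$-tracks $F$, so does an automaton. If $\gamma=0$, then also $\omega(\eta)\le2\varepsilon$ for some $\eta>0$.*

The converse must handle inputs at which the automaton's transition is discontinuous.

**Lemma 3.2 (From automata to RNNs).** *Suppose that an automaton with $N$ states $(\varepsilon,\gamma)$-tracks $F$. For every $\eta>0$, an RNN with $\operatorname{rank}W\le N$ $(\varepsilon+\eta,\gamma+\eta)$-tracks $F$.*

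The network does not resolve an ambiguous input. It keeps several automaton states active and maintains two invariants: at least one state is fully active, and every active state is reached by some nearby input history. Any average of their outputs is then accurate, however long the ambiguity lasts.

**Theorem 3.3 (Characterization).** *For any filter $F$, the following are equivalent:*

1. *$F$ is uniformly approximable by RNNs.*
2. *$F$ is uniformly approximable by models.*
3. *$F$ is uniformly continuous and is a finite-state limit.*

*Moreover, RNNs, models and automata approximate exactly the same filters up to sensitivity.*

The setting of Boyd and Chua is the special case in which the automaton stores only its last $k$ rounded inputs.

### 3.2 Accessibility enables approximation without stability

We now consider targets given by a state equation.

**Definition 3.4 (Accessible analytic system).** Let $U$ be compact and convex, with nonempty interior. Consider $x_t=f(x_{t-1},u_t)$, and write $x\cdot w$ for the state reached from $x$ on $w$. The system, with filter $F(w)=\varphi(x_0\cdot w)$, is an *accessible analytic system* if:

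- (A1) *Analyticity:* $f:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ and $\varphi:\mathbb R^d\to\mathbb R$ are real analytic.
- (A2) *Boundedness:* some compact $X\ni x_0$ satisfies $f(X\times U)\subseteq X$.
- (A3) *Accessibility:* for every $x\in X$, the set $\{x\cdot w:w\in U^+\}$ has nonempty interior in $\mathbb R^d$.

Condition (A3) is the forward accessibility of control theory (Jakubczyk and Sontag, 1990). It involves no stability, and does not require that every state be reachable from every other.

**Lemma 3.5 (Steering).** *For an accessible analytic system and any $\gamma>0$, there are $r>0$, an integer $K$ and a function $k:X\to\{1,\dots,K\}$ with the following property. For every $x\in X$ and $w\in U^{k(x)}$, the set*

$$
\{x\cdot w' : w'\in U^{k(x)},\ \|w'-w\|\le\gamma\}
$$

*contains a closed ball of radius $r$.*

A small change of input can therefore return the state to a fixed finite set at least every $K$ steps. This produces an automaton, to which Lemma 3.2 applies.

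**Theorem 3.6 (Approximation without stability).** *The filter of every accessible analytic system is approximable up to sensitivity by RNNs. In particular, for every $\varepsilon>0$, there are an RNN and $\delta>0$ such that every $\delta$-run, on every word $w$, has an output $y$ satisfying*

$$
|y-F(w)|\le\varepsilon+\omega_\varepsilon(w).
$$

Call an infinite input *stable* if $\sup_t\omega_\gamma(u_1\cdots u_t)\to0$ as $\gamma\to0$. The theorem gives a single sequence of RNNs that converges, uniformly in time, on every stable input.

### 3.3 For accessible systems, uniform error requires fading memory

The sensitivity term disappears exactly when the system forgets.

**Theorem 3.7 (Necessity of fading memory).** *For the filter $F$ of an accessible analytic system, the following are equivalent:*

1. *$F$ is uniformly approximable by RNNs, or equivalently by models.*
2. *$F$ is uniformly continuous.*
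3. *$F$ has fading memory.*

The main implication is from 2 to 3. We join two histories by a finite chain of nearby histories. Small corrections to the subsequent input move the system along this chain, one link at a time. The corrections occupy disjoint time windows, so their combined supremum norm stays small. Any difference in the remote past can thus be traded for a small difference in later inputs.

Some assumption on the system is needed. The peak-hold filter is uniformly continuous without fading memory. So is $F(u_1\cdots u_t)=u_1$, which has an analytic but inaccessible realization: $(a,x)\mapsto(0,x+au)$, started at $(1,0)$.

### 3.4 Real-valued inputs require linear dimension

When $U$ is finite, a one-dimensional model simulates any automaton. One places the states at the integers and makes each update constant near each integer. Such compression is impossible for real inputs.

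**Theorem 3.8 (Dimension lower bound).** *For every $n\ge1$, there is a $5$-Lipschitz filter $F_n:[-1,1]^+\to[-1,1]$ such that:*

1. *An automaton with $2n+3$ states has uniform error at most $3/4$.*
2. *Every model of dimension less than $n$, and every RNN with $\operatorname{rank}W<n$, has uniform error at least $1$, even without noise.*

By Lemma 3.2, rank $2n+3$ achieves any error above $3/4$. Below rank $n$, no network improves on the constant output zero.

## 4 Approximation of standard systems with persistent memory

**Hysteresis.** A relay with thresholds $\alpha<\beta$ starts at $-1$. It switches to $+1$ when the input is at least $\beta$, switches to $-1$ when the input is at most $\alpha$, and otherwise holds its value. Let $R_{\alpha,\beta}(w)$ be its value after $w$. The *Preisach operator* on $U=[0,1]$ with density $\nu$ is

$$
F(w)=\iint_{0\le\alpha<\beta\le1}R_{\alpha,\beta}(w)\,\nu(\alpha,\beta)\,d\alpha\,d\beta .
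$$

For $\nu>0$ it lacks fading memory: the inputs $1,\frac12,\frac12,\dots$ and $0,\frac12,\frac12,\dots$ leave outputs that differ by a fixed amount forever.

**Corollary 4.1.** *The peak-hold filter and all Preisach operators with integrable density are uniformly approximable by RNNs.*

**Nonlinear autoregressions.** Let $y_t=a(y_{t-1},\dots,y_{t-d},u_t)$, with $a$ analytic, $U$ as in Definition 3.4 and a compact invariant state set $X$. Suppose that $a(x,\cdot)$ is nonconstant for every $x\in X$. From any state, we can choose $d$ successive interior inputs at which $\nabla_u a\ne0$. The Jacobian of the resulting state with respect to these inputs is block triangular of rank $d$. Hence (A3) holds, and Theorems 3.6 and 3.7 apply.

The bistable neuron is an instance. On any input within $1/4$ of $2,0,0,\dots$, its state stays at least $1/2$, because $\tanh(3/4)>1/2$. On the opposite inputs, it stays at most $-1/2$. No model with fading memory can therefore $(1/4,1/4)$-track it, whereas RNNs $(\varepsilon,\varepsilon)$-track it for every $\varepsilon>0$.

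Another instance shows why approximating $f$ itself is not enough:

$$
x_t=x_{t-1}+u_t^2(1+u_t-x_{t-1}),\qquad U=[-1,1],\quad X=[0,2],\quad x_0=1.
$$

On the zero input, the sensitivity is at most $\gamma$ at all times. Yet the update there is the identity, so an arbitrarily small one-step error can accumulate. The networks of Theorem 3.6 stay within $2\varepsilon$ of the target on this input.

**Running averages.** The filter $F(u_1\cdots u_t)=t^{-1}\sum_j u_j$ on $[0,1]$ is $1$-Lipschitz but not approximable. For any automaton, there are an integer $a$ and arbitrarily large $b$ such that $0^a$ and $0^b$ lead to the same state. For $a\ll n\ll b$, the words $0^a1^n$ and $0^b1^n$ then receive the same output, although their averages approach $1$ and $0$. By Lemma 3.1, no model $(\varepsilon,0)$-tracks this filter with $\varepsilon<1/2$.

## 5 Discussion

We characterized the filters that noise-robust recurrent networks approximate over an infinite horizon. In general, fading memory is replaced by uniform continuity together with finite-state approximability.

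**On the role of fading memory.** Persistent memory is compatible with uniform approximation, as hysteresis shows. In an accessible analytic system, however, persistent memory always comes with arbitrarily close inputs whose outputs differ by a fixed amount. This sensitivity is the only obstacle to approximating such a system.

**Limitations.** The results concern existence and do not address training. We bound the recurrent rank, but not the width or the admissible noise level. The noise is bounded and worst-case; Gaussian noise leads to a different theory (Maass and Sontag, 1999). Finally, Theorem 3.6 bounds the output at each time separately. On inputs along which the target is chaotic, the sensitivity is large and the bound says little.

## Appendix A. Related work

**Infinite-horizon approximation.** Boyd and Chua (1985) and Grigoryeva and Ortega (2018) assume fading memory, and Hanson and Raginsky (2020) assume incremental stability. Ságodi and Park (2026) approximate classes of autonomous multistable systems outside a small set of initial conditions. We treat arbitrary ongoing inputs in discrete time. To our knowledge, no necessary and sufficient condition was previously known in this setting.

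**Noise and finite automata.** For discrete inputs, Casey (1996) and Maass and Orponen (1998) showed that robust analog computation is finite-state. The first part of Lemma 3.1 adapts this principle. Omlin and Giles (1996) and Maass et al. (2007) embed automata in networks when the input symbols are well separated. Bakija et al. (2026) use small worst-case perturbations and forward-invariant regions to study the retention of finitely many cues. We use the same kind of invariance argument, but our regions overlap, so that real inputs can move the state between them.

Marino (1981) showed that undecided states are unavoidable in continuous devices. Propagating all their possible resolutions is an idea from metastability-containing circuits (Friedrichs et al., 2018; Bund et al., 2022). Lemma 3.2 combines it with state restoration and an averaging readout. Finite abstractions without stability assumptions also appear in control synthesis (Zamani et al., 2012).

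**Stability and forgetting.** Wang et al. (2024) show that a target with decaying memory, approximated under weight perturbations of a fixed radius, has exponentially decaying memory. Theorem 3.7 derives the decay itself and lets the noise level shrink with the error. Other results obtain forgetting from finite incremental gain (Fromion et al., 1996), from continuity of the state response in the product topology (Manjunath, 2020), or from incremental input-to-state stability (Bainier et al., 2026). Our stability hypothesis is only uniform continuity of the output in the supremum norm. The proof uses finitely many distinguishing experiments, as in Sontag (1979), and a chaining argument related to Akin (1996).

## Appendix B. Deferred proofs

### B.1 Proof of Lemma 3.1

Let $\delta$ be as in Definition 2.3. Let $H$ be the set of all states of $\delta$-runs, including $h_0$. It is bounded, and $\Phi(H\times U)\subseteq H$.

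Choose a finite $Q\subseteq H$ containing $h_0$ such that every point of $H$ is within $\delta$ of $Q$. Let $\tau(q,u)\in Q$ be within $\delta$ of $\Phi(q,u)$, and set $q_0=h_0$ and $o=\psi|_Q$. Every run of this automaton is a $\delta$-run of the model, so the automaton $(\varepsilon,\gamma)$-tracks $F$.

By uniform continuity on $\overline H\times U$, there is $\eta>0$ such that $|\Phi(h,u)-\Phi(h,u')|\le\delta$ whenever $h\in H$ and $|u-u'|\le\eta$. If $\|w-w'\|\le\eta$, the noiseless run on $w$ is therefore a $\delta$-run on $w'$. When $\gamma=0$, its output is within $\varepsilon$ of both $F(w)$ and $F(w')$. ∎

### B.2 Proof of Lemma 3.2

*Step 1: a continuous model.* Choose a finite $A\subseteq U$ such that every input is within $\eta/2$ of $A$. Write $[z]=\min(1,\max(0,z))$ and set

$$
\mu_a(u)=\big[\,2-2|u-a|/\eta\,\big],\qquad \rho(z)=[\,3z-1\,].
$$

Thus $\mu_a(u)=1$ if $|u-a|\le\eta/2$, and $\mu_a(u)=0$ if $|u-a|\ge\eta$. Likewise, $\rho(z)=1$ if $z\ge2/3$, and $\rho(z)=0$ if $z\le1/3$.

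For $s\in\mathbb R^Q$, define the continuous maps

$$
G(s,u)_{q'}=\max_{\substack{(q,a)\in Q\times A\\ \tau(q,a)=q'}}\rho(s_q)\,\mu_a(u),
\qquad
g(s)=\frac{\sum_q\rho(s_q)\,o(q)}{\max\{1,\sum_q\rho(s_q)\}},
$$

where an empty maximum is $0$. The initial state $s^0$ is the indicator vector of $q_0$.

*Step 2: the invariants.* For $w\in U^*$, let

$$
Q(w)=\{\tau(q_0,v):v\in A^{\ell(w)},\ \|v-w\|\le\eta\}.
$$

All $1/3$-runs of $G$ stay in $D=[-1/3,4/3]^Q$. We claim that the final state $s$ of any such run on $w$ satisfies:

- (I1) $s_q\ge2/3$ for some $q$;
- (I2) $s_q\le1/3$ for every $q\notin Q(w)$.

Both hold for the empty word. Suppose that they hold for $w$, and append an input $u$.

Take $q$ as in (I1) and $a\in A$ within $\eta/2$ of $u$. Then $G(s,u)_{\tau(q,a)}=1$, so (I1) holds after noise is added.

Now let $q'\notin Q(wu)$. If $\tau(q,a)=q'$, then $q\notin Q(w)$ or $|u-a|>\eta$. In both cases $\rho(s_q)\mu_a(u)=0$. Hence $G(s,u)_{q'}=0$, and (I2) holds after noise is added.

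*Step 3: the output.* By (I1) and (I2), $g(s)$ is a convex combination of the values $o(q)$ with $q\in Q(w)$. Each of these is the automaton's output on a word $v$ with $\|v-w\|\le\eta$. It is therefore within $\varepsilon$ of $I_\gamma(v)\subseteq I_{\gamma+\eta}(w)$. Since the latter set is an interval, $g(s)$ is also within $\varepsilon$ of it.

*Step 4: the RNN.* Linear combinations of the functions $z\mapsto\sigma(a^{\mathsf T}z+b)$ are uniformly dense in the continuous functions on any compact set (Leshno et al., 1993). Hence there are $B,V,b,C,c$ such that, on $D\times U$,

$$
|s^0+C\sigma(Bs+Vu+b)-G(s,u)|\le\tfrac16,
$$

$$
|c^{\mathsf T}\sigma(Bs+Vu+b)-g(G(s,u))|\le\tfrac\eta2 .
$$

Consider the RNN with readout $c^{\mathsf T}h$ and update

$$
\Phi(h,u)=\sigma(BCh+Vu+b+Bs^0).
$$

Its recurrent matrix $BC$ has rank at most $N$. Choose $\delta>0$ such that $|\xi|\le\delta$ implies $|C\xi|\le1/6$ and $|c^{\mathsf T}\xi|\le\eta/2$.

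Given a $\delta$-run $(h_t)$, put $s^t=s^0+Ch_t$. By induction, $(s^t)$ is a $1/3$-run of $G$ and stays in $D$. The states $h_t$ are therefore uniformly bounded. The output $c^{\mathsf T}h_t$ is within $\eta$ of $g(G(s^{t-1},u_t))$. The point $G(s^{t-1},u_t)$ is itself the end of a $1/3$-run on $u_1\cdots u_t$, so Step 3 gives the required accuracy. ∎

### B.3 Proof of Theorem 3.3

Statement 1 implies statement 2 by definition. Statement 2 implies statement 3 by Lemma 3.1.

Assume statement 3 and fix $\varepsilon>0$. Choose $0<\eta\le\varepsilon$ with $\omega(\eta)\le\varepsilon$, and a finite $A\subseteq U$ such that every input is within $\eta$ of $A$. Take an automaton with error at most $\varepsilon$ on $A^+$, and let it round each input to a nearest point of $A$. It then $(2\varepsilon,0)$-tracks $F$. Lemma 3.2 gives an RNN that $(3\varepsilon,\eta)$-tracks $F$. By (1), this RNN $(4\varepsilon,0)$-tracks $F$.

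The final assertion follows directly from Lemmas 3.1 and 3.2. ∎

### B.4 Proof of Lemma 3.5

Fix $\bar x\in X$. By (A3), for some $k$ the analytic map $E(w)=\bar x\cdot w$ sends $U^k$ to a set of positive measure. By Sard's theorem, $DE$ has rank $d$ somewhere. Some $d\times d$ minor of $DE$ is therefore a nonzero analytic function on $\mathbb R^{mk}$, so $DE$ has rank $d$ on a dense open set.

The set $U^k$ is compact and is the closure of its interior. We can thus choose interior points $w_1,\dots,w_J$ at which $DE$ has rank $d$, such that every $w\in U^k$ is within $\gamma/2$ of one of them.

The map $(x,w)\mapsto(x,x\cdot w)$ is a submersion at $(\bar x,w_j)$. Consequently, the image of

$$
\mathbb R^d\times\{w'\in U^k:\|w'-w_j\|\le\gamma/2\}
$$

contains a product $O_j\times B_j$, where $O_j$ is an open neighborhood of $\bar x$ and $B_j$ is a closed ball of positive radius. By the triangle inequality, the conclusion holds for every $x\in X\cap\bigcap_jO_j$, with this $k$ and the smallest of these radii.

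Finitely many such neighborhoods cover $X$. Assign each $x$ to one that contains it. Take $K$ to be the largest of their lengths and $r$ the smallest of their radii. ∎

### B.5 Proof of Theorem 3.6

Fix $\gamma>0$ and take $r,K,k(\cdot)$ from Lemma 3.5. Choose a finite $A\subseteq U$ such that every input is within $\gamma$ of $A$. Choose a finite $P\subseteq X$ containing $x_0$ such that every point of $X$ is within $r$ of $P$. The balls given by Lemma 3.5 lie in $X$ by (A2), so each of them meets $P$.

The automaton has states $(x,v)$, where $x\in P$ and $v\in A^*$ has length less than $k(x)$. It starts at $x_0$ with $v$ empty, and its output is $\varphi(x\cdot v)$. On input $u$, it picks a nearest $a\in A$ and proceeds as follows.

- If $\ell(va)<k(x)$, it moves to $(x,va)$.
- Otherwise, it uses a fixed choice of $v'\in U^{k(x)}$ with $\|v'-va\|\le\gamma$ and $x\cdot v'\in P$. It moves to $x\cdot v'$ with an empty stored word.

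After reading $w$, concatenate the words $v'$ chosen for the completed blocks with the current stored word. The result $w'$ satisfies $\|w'-w\|\le2\gamma$, and the automaton's output is exactly $F(w')$. The automaton therefore $(0,2\gamma)$-tracks $F$. Applying Lemma 3.2 with $\gamma=\eta=\varepsilon/3$ proves the theorem. ∎

### B.6 Proof of Theorem 3.7

Statement 1 implies statement 2 by Theorem 3.3. The converse follows from Theorem 3.6 and (1).

**(3 ⇒ 2).** Fix $\varepsilon>0$ and take $k$ from the definition of fading memory. For $j\le k$, the maps $(x,e)\mapsto\varphi(x\cdot e)$ are uniformly continuous on $X\times U^j$. Choose $\gamma$ such that changing $e$ by at most $\gamma$ changes each of them by at most $\varepsilon$. This handles words of length at most $k$. Write two longer words at distance at most $\gamma$ as $ve$ and $v'e'$, with $\ell(e)=\ell(e')=k$. Then

$$
|F(ve)-F(v'e')|\le|F(ve)-F(v'e)|+|F(v'e)-F(v'e')|\le2\varepsilon.
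$$

**(2 ⇒ 3).** We use two standard facts.

- (F1) The ring of germs of real analytic functions along a compact cube is Noetherian (Frisch, 1967).
- (F2) Analytic images of compact cubes are definable in the o-minimal structure $\mathbb R_{\mathrm{an}}$. Every nonempty definable set $S$ satisfies $\dim(\overline S\setminus S)<\dim S$ (van den Dries and Miller, 1996; van den Dries, 1998, Chapter 4).

*Step 1: finitely many experiments determine all future outputs.* Write $x\equiv x'$ if $\varphi(x\cdot z)=\varphi(x'\cdot z)$ for all $z\in U^*$. This relation is preserved when both states receive the same word.

Let $Y$ be a compact cube containing $X$. Apply (F1) on $Y\times Y$ to the ideal generated by the functions $\varphi(x\cdot z)-\varphi(x'\cdot z)$. Finitely many of them generate it, say those indexed by $z_1,\dots,z_L$. The analytic map

$$
\Theta(x)=\big(\varphi(x\cdot z_1),\dots,\varphi(x\cdot z_L)\big)
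$$

then satisfies $\Theta(x)=\Theta(x')$ if and only if $x\equiv x'$, for $x,x'\in Y$.

*Step 2: the image of each subcube has interior.* Let $Z=\Theta(Y)$, and let $d_0$ be the maximal rank of $D\Theta$ on $\mathbb R^d$. By analyticity, this rank is attained on a dense open set.

Let $Y'\subseteq Y$ be a cube of positive side. The constant rank theorem gives $\dim\Theta(Y')\ge d_0$. We also have $\dim Z\le d_0$. Otherwise some coordinate projection of $Z$ to $\mathbb R^{d_0+1}$ would have interior, contradicting Sard's theorem.

Put $S=Z\setminus\Theta(Y')$. Any point of $\Theta(Y')$ that is not interior relative to $Z$ lies in $\overline S\setminus S$. By (F2), this set is empty or has dimension less than $d_0$. Hence $\Theta(Y')$ has nonempty interior relative to $Z$.

*Step 3: a uniform radius.* For every $r>0$, there is $\kappa>0$ such that each closed ball $B\subseteq X$ of radius $r$ contains a point $x^\star$ with

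$$
\{\zeta\in Z:|\zeta-\Theta(x^\star)|\le\kappa\}\subseteq\Theta(B). \tag{2}
$$

Indeed, each such ball contains a cell of a fixed cubic grid of side $r$. Only finitely many cells lie in $X$, and Step 2 applies to each.

*Step 4: trading the past for small later corrections.* Fix $\varepsilon>0$ and choose $\gamma>0$ with $\omega(\gamma)\le\varepsilon/2$. Take $r,K,k(\cdot)$ from Lemma 3.5 and $\kappa$ from Step 3. Choose an integer $M\ge1$ with $\omega(\operatorname{diam}(U)/M)\le\kappa$.

Let $v,v'$ be nonempty words of equal length, and let $\ell(w)\ge MK$. By convexity,

$$
v_i=(1-i/M)\,v+(i/M)\,v',\qquad 0\le i\le M,
$$

are words over $U$. We construct words $p_i,p'_i$ of a common length $t_i\le iK$, both within $\gamma$ of the first $t_i$ letters of $w$, such that

$$
x_0\cdot(vp_i)\equiv x_0\cdot(v_ip'_i). \tag{3}
$$

For $i=0$, take empty words. Suppose that (3) holds for some $i<M$. Put $x=x_0\cdot(vp_i)$, and let $e$ be the next $k(x)$ letters of $w$. By Lemma 3.5, words within $\gamma$ of $e$ steer $x$ to every point of a ball $B\subseteq X$ of radius $r$. Choose $x^\star\in B$ as in (2), and choose $e^\star$ within $\gamma$ of $e$ with $x\cdot e^\star=x^\star$. Set

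$$
p'_{i+1}=p'_ie^\star,\qquad y=x_0\cdot(v_{i+1}p'_{i+1}).
$$

By (3), $x^\star\equiv x_0\cdot(v_ip'_{i+1})$. For each $l\le L$, it follows that

$$
|\Theta_l(y)-\Theta_l(x^\star)|=|F(v_{i+1}p'_{i+1}z_l)-F(v_ip'_{i+1}z_l)|\le\kappa,
$$

because the two words differ by at most $\operatorname{diam}(U)/M$. By (2), some point of $B$ has the same image under $\Theta$ as $y$. This point is $x\cdot e'$ for some $e'$ within $\gamma$ of $e$, and it is equivalent to $y$ by Step 1. Setting $p_{i+1}=p_ie'$ completes the induction.

Let $z$ be the part of $w$ after its first $t_M$ letters. At $i=M$, relation (3) gives $F(vp_Mz)=F(v'p'_Mz)$. These two words are within $\gamma$ of $vw$ and $v'w$ respectively. Therefore

$$
|F(vw)-F(v'w)|\le2\omega(\gamma)\le\varepsilon.
$$

The threshold $MK$ does not depend on $v$, $v'$ or $w$, so $F$ has fading memory. ∎

### B.7 Proof of Theorem 3.8

Set $F_n=0$ on words of length at most $n$. For $t>n$, let $z_j=u_ju_{j+n}$ and $\lambda=\min_{n<j\le t}|u_j|$, and define

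$$
F_n(u_1\cdots u_t)=\lambda\,\big(\max\{0,z_1,\dots,z_{t-n}\}+\min\{0,z_1,\dots,z_{t-n}\}\big).
$$

Both factors are bounded by $1$ in absolute value. The first is $1$-Lipschitz and the second is $4$-Lipschitz, so $F_n$ is $5$-Lipschitz. Below, $\operatorname{sign}(0)=1$.

*The automaton.* It waits in one state until the first time $i$ with $|u_i|>1/2$. It then stores the sign of $u_i$ and counts to time $i+n$, using $2n$ states. Before that time its output is $0$. At time $i+n$, it enters one of two absorbing states, with output $\theta/4$, where $\theta=\operatorname{sign}(u_i)\operatorname{sign}(u_{i+n})$.

Before time $i+n$, or if no such $i$ exists, every available $z_j$ satisfies $|z_j|\le1/2$, so $|F_n|\le1/2$. From time $i+n$ on, $\theta z_i\ge\lambda/2$, so

$$
-\tfrac12\le\lambda(\lambda/2-1)\le\theta F_n\le1.
$$

The error is at most $3/4$ in both cases.

*The lower bound.* For $v$ on the boundary of $[-1,1]^n$, let $h(v)$ be the noiseless state after reading $v$. This state depends continuously on $v$. If the dimension is less than $n$, the Borsuk–Ulam theorem gives $v$ with $h(v)=h(-v)$. For an RNN of rank less than $n$, it gives $v$ with $Wh(v)=Wh(-v)$. In either case, the outputs agree after any common nonempty continuation.

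Take the continuation $e$ with $e_j=\operatorname{sign}(v_j)$ for $j\le n$. Then $F_n(ve)=1$ and $F_n((-v)e)=-1$. The common output errs by at least $1$ on one of these words. ∎

### B.8 Proof of Corollary 4.1

We check statement 3 of Theorem 3.3. The peak-hold filter is $1$-Lipschitz. On a finite alphabet, an automaton computes it by storing the current maximum.

For a Preisach operator on a finite alphabet $A$, relays with the same sets $\{a\in A:a\le\alpha\}$ and $\{a\in A:a\ge\beta\}$ evolve identically. There are finitely many such classes, so an automaton computes $F$ on $A^+$ by storing one bit per class.

Uniform continuity is classical (Brokate and Sprekels, 1996); we include the argument. Fix a word $w$ and a width $\zeta\in(0,1]$. A relay is monotone in its inputs, and raising all inputs has the same effect as lowering both thresholds. Hence $R(\alpha)=R_{\alpha,\alpha+\zeta}(w)$ is a nonincreasing, $\pm1$-valued function of $\alpha\in\mathbb R$.

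If $\|w'-w\|\le\gamma$, both $R(\alpha)$ and $R_{\alpha,\alpha+\zeta}(w')$ lie between $R(\alpha+\gamma)$ and $R(\alpha-\gamma)$. They can therefore differ only for $\alpha$ in an interval of length $2\gamma$. Integrating over $\zeta$, the relays that distinguish $w$ from $w'$ occupy an area of at most $2\gamma$. Thus

$$
\omega(\gamma)\le2\sup_{\operatorname{area}(E)\le2\gamma}\iint_E|\nu|,
$$

which tends to $0$ with $\gamma$ because $\nu$ is integrable. ∎
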